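# The Algebraic Degree of Trace Norm Regularized Least Squares: Exact Formula and Order of Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pong, Tseng, Ji and Ye showed that trace norm regularized least squares is solved by one matrix square root when its $n\times m$ solution has full row rank. We determine how the algebraic complexity of the solution grows when its rank $k$ is smaller. For generic data with a design matrix of full column rank, we express the algebraic degree $\delta(n,m,k)$, that is, the number of complex critical points of rank $k$, as an explicit intersection number on a product of two Lagrangian Grassmannians. We then find $\log\delta(n,m,k)$ up to an absolute constant factor for all $1\le k\le\min\{n,m\}$. For $k\ge n/2$ the degree is $2^{\Theta(n(n-k+1))}$. For fixed $k$ and $k\le m\le n$, as in multi-task learning, it is $\Theta(n^km^{k(k+1)/2})$.

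**Key words.** Trace norm regularization, multi-task learning, algebraic degree, semidefinite programming, Lagrangian Grassmannian, Euler obstruction.

## 1 Introduction

Given $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$ and $\mu>0$, consider the problem

$$\upsilon:=\min_W\ \tfrac12\|AW-B\|_F^2+\mu\|W\|_*, \tag{1}$$

where $\|W\|_*$ is the trace norm. In multi-task learning, $n$ counts features, $m$ counts tasks, and the rank of the solution is the dimension of the representation that the tasks share.

Pong, Tseng, Ji and Ye [14] reduced (1) to the case $\operatorname{rank}A=n$, which we assume throughout. Put
$$C:=\mu(A^{\mathsf T}A)^{-1},\qquad E:=(A^{\mathsf T}A)^{-1}A^{\mathsf T}B.$$
They showed that (1) amounts to minimizing

$$h(Q):=\operatorname{tr}Q+\langle EE^{\mathsf T},(C+Q)^{-1}\rangle \tag{2}$$

over $Q\succeq0$, and hence to the semidefinite program (SDP)

$$\min_{Q,T}\ \operatorname{tr}Q+\operatorname{tr}T\quad\text{subject to}\quad Q\succeq0,\quad\begin{bmatrix}C+Q&E\\E^{\mathsf T}&T\end{bmatrix}\succeq0. \tag{3}$$

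When the solution has rank $n$, they obtained the closed form $Q=(EE^{\mathsf T})^{1/2}-C$ [14, Proposition 3]. The purpose of the penalty, however, is to lower the rank. How complicated must an exact description of the solution be when the rank is $k<n$?

The standard measure for such a question is the algebraic degree. For an SDP with generic data it was studied by Nie, Ranestad and Sturmfels [13], and a general formula was found by von Bothmer and Ranestad [2]; also see [12]. That formula does not apply to (3), whose linear structure is far from generic. Nearest-point problems with orthogonal symmetry on both sides reduce to problems about singular values [3], but a general $A$ destroys this symmetry. The case $m=1$ leads to a secular equation of degree $2n$, of the kind treated in [6]. Degrees of related problems on flag varieties are studied in [5], and a complementary measure based on Galois groups is proposed in [4].

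In this paper we determine the degree $\delta(n,m,k)$ of (1) at every rank $k$. Section 2 defines it and relates it to the minimal polynomial of $\upsilon$. Section 3 gives an exact formula. The main observation is that the two constraints of (3) are Schubert conditions in general position, although they belong to two different Lagrangian Grassmannians. Section 4 shows that, for $m\ge n$, the degree rises from $2^n$ at rank $n$ to $2^{n-1}(2^n-1)$ at rank $n-1$. Section 5 proves that, for $1\le k\le m\le n$ and $\omega:=k\min\{k,n-k+1\}$,

$$\delta(n,m,k)=2^{\pm O(\omega)}\Big(\frac nk\Big)^k\Big(\frac mk\Big)^{k(k+1)/2}\qquad\text{and}\qquad\delta(n,m,k)\ge2^{\Omega(\omega)},$$

with absolute constants. Since $\delta(n,m,k)=\delta(n,n,k)$ for $m\ge n$, this fixes the order of $\log\delta$ in all cases. In particular, among ranks $k\ge n/2$, the degree stays at the level $2^{O(n)}$ of the closed form if and only if $n-k$ is bounded.

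In what follows, $\langle W,Z\rangle=\operatorname{tr}(W^{\mathsf T}Z)$, and transposes are never conjugated. Matrices and varieties are complex unless stated otherwise, and "generic" means outside a proper algebraic subset. We write $\mathrm{St}(n,k)=\{U\in\mathbb C^{n\times k}\mid U^{\mathsf T}U=I\}$, $\mathrm{Gr}(k,n)$ for the Grassmannian, and $\kappa:=k(k+1)/2$.

## 2 Critical points and the algebraic degree

Let $C$ be symmetric, $E\in\mathbb C^{n\times m}$, and $0\le k\le\min\{n,m\}$. Consider $h$ on the manifold of symmetric $Q$ of rank $k$ with $C+Q$ invertible. Its critical points are the solutions of

$$QZ=0,\qquad Z:=I-\Lambda\Lambda^{\mathsf T},\qquad\Lambda:=(C+Q)^{-1}E. \tag{4}$$

We define $\delta(n,m,k)$ to be their number for generic $(C,E)$. For $m\ge n$ the matrix $EE^{\mathsf T}$ is a generic symmetric matrix, so $\delta(n,m,k)=\delta(n,n,k)$. Counting its square roots gives $\delta(n,n,n)=2^n$.

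We need a second description of the critical points. For $w\in\mathbb C^k$ and $V=[v_1\cdots v_k]\in\mathrm{St}(m,k)$, let

$$\Psi(w,V):=\sum_{j=1}^k\Big(w_j+v_j^{\mathsf T}\big(F(w_j)-F(0)\big)v_j\Big),\qquad F(t):=E^{\mathsf T}(C+tI)^{-1}E.$$

Call $w$ *regular* if its entries are distinct and nonzero, and write $P=\operatorname{diag}(w)$.

**Lemma 1.** *For generic $(C,E)$, the critical points (4) are finite in number and nondegenerate. They have $\operatorname{rank}Z=n-k$ and distinct values of $h$. Moreover, $\Psi$ has exactly $2^kk!\,\delta(n,m,k)$ critical points with $w$ regular.*

*Proof.* Replace $\operatorname{tr}Q$ in (2) by $\langle D,Q\rangle$. A congruence takes a generic symmetric $D$ back to $I$. The triples $(C,E,D)$ with a marked critical point are parametrized by the $(C,E,Q,Z)$ with $QZ=0$, through $D=Z+\Lambda\Lambda^{\mathsf T}$. These form a smooth irreducible variety of the same dimension as the space of triples.

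Hence generic data have finitely many critical points, all nondegenerate, and all satisfying any prescribed nonempty Zariski open condition that is invariant under congruence. In particular, $\operatorname{rank}Z=n-k$ and $Q$ has $k$ distinct nonzero eigenvalues. The gradient of a critical value with respect to $D$ is $Q$, so the critical values are generically distinct.

We can thus write $Q=UPU^{\mathsf T}$ with $U\in\mathrm{St}(n,k)$ in $2^kk!$ ways. With $V:=\Lambda^{\mathsf T}U$, the equations (4) become

$$U^{\mathsf T}U=V^{\mathsf T}V=I,\qquad\Lambda V=U,\qquad\Lambda^{\mathsf T}U=V,\qquad E=C\Lambda+UPV^{\mathsf T}. \tag{5}$$

Here $(w,U,V,\Lambda)$ ranges over a variety of pure dimension $nm$, and $C$ is unconstrained. So for generic $(C,E)$, every solution of (5) has $C+Q$ and all $C+w_jI$ invertible.

On the other hand, with $u_j:=(C+w_jI)^{-1}Ev_j$ and a symmetric multiplier $N$, the critical equations of $\Psi$ are

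$$CU+UP=EV,\qquad u_j^{\mathsf T}u_j=1\ \ \forall j,\qquad V^{\mathsf T}V=I,\qquad E^{\mathsf T}U-F(0)V=VN. \tag{6}$$

By the first equation, the last one reads $-E^{\mathsf T}C^{-1}UP=VN$. Thus (5) implies (6), with $N=-P-PU^{\mathsf T}C^{-1}UP$.

Conversely, assume (6) with $w$ regular. Then $V^{\mathsf T}E^{\mathsf T}U=U^{\mathsf T}CU+PU^{\mathsf T}U$ is symmetric, which forces $U^{\mathsf T}U=I$. The matrix $\Lambda:=C^{-1}(E-UPV^{\mathsf T})$ satisfies $\Lambda V=U$, and the columns of $\Lambda^{\mathsf T}U$ lie in the range of $V$. Since $V^{\mathsf T}\Lambda^{\mathsf T}U=I$, we get $\Lambda^{\mathsf T}U=V$, and (5) holds. □

When $k=m$, (5) says that $\Lambda=UV^{\mathsf T}$ is a critical point of

$$d(\Lambda):=\tfrac12\langle\Lambda,C\Lambda\rangle-\langle E,\Lambda\rangle \tag{7}$$

on $\mathrm{St}(n,k)$, with multiplier $VPV^{\mathsf T}$. For generic data every multiplier has this form, by the same dimension count. Hence $\delta(n,k,k)$ is also the generic number of critical points of (7) on $\mathrm{St}(n,k)$. This is the unbalanced Procrustes problem; see [21].

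The next result explains the name "degree".

**Proposition 1.** *Let $\mu$ be rational, $p\ge n$ and $1\le k\le\min\{n,m\}$, and exclude the case $k=n=m$. The real $(A,B)$ for which the solution of (1) has rank $k$ form a set with nonempty interior. For generic rational data in this interior, $\upsilon$ has degree at most $\delta(n,m,k)$ over $\mathbb Q$. For a dense set of such data, it has degree exactly $\delta(n,m,k)$.*

*Proof.* Let $W=UPV^{\mathsf T}$ be a compact singular value decomposition of the solution. The optimality condition $\Lambda:=C^{-1}(E-W)\in\partial\|W\|_*$ gives (5). Hence $Q=UPU^{\mathsf T}$ satisfies (4), and
$$2\upsilon=\mu h(Q)+\|B\|_F^2-\langle E,A^{\mathsf T}B\rangle.$$
Suppose $A^{\mathsf T}A=I$ and $E$ has $k$ singular values above $\mu$ and the others below $\mu$. Then $Q$ and $Z$ have ranks $k$ and $n-k$. These ranks persist for nearby data, by continuity and $QZ=0$.

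The pairs $(A,B)$ with a marked solution of (5) are obtained by choosing $A$, then $(w,U,V,\Lambda)$, and then $B$ in an affine space. The variety $\mathrm{St}(n,k)$ is irreducible for $k<n$, and a sign change exchanges the two components of $\mathrm{St}(k,k)$. So the resulting triples $(A,B,Q)$ form an irreducible set, unless $k=n=m$.

By Lemma 1, the polynomial whose roots are the critical values is therefore irreducible over $\mathbb Q(A,B)$, of degree $\delta(n,m,k)$. By Hilbert's irreducibility theorem [9, Chapter 9], it stays irreducible at a set of rational points that is dense in the real topology. □

In the excluded case, the $2^n$ critical points split into two families according to the sign in $\det(C+Q)=\pm\det E$.

## 3 A formula for the degree

### 3.1 Euler characteristics and Schubert cells

Let $\mathcal M$ be a Grassmannian or a product of Lagrangian Grassmannians. For a constructible function $\varphi$ on $\mathcal M$, let $\chi(\varphi)$ be the weighted Euler characteristic and $c_*(\varphi)$ the Chern class of MacPherson [11]. Let $s(\varphi)$ be $c_*(\varphi)/c(T\mathcal M)$ with the signs of its components of odd codimension reversed. Put

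$$\mathcal I(\alpha):=\int_{\mathcal M}c(T^*\mathcal M)\,\alpha,\qquad\text{so that}\qquad\mathcal I(s(\varphi))=(-1)^{\dim\mathcal M}\chi(\varphi).$$

For a closed subvariety $Y$ of pure dimension, with local Euler obstruction $\mathrm{Eu}_Y$, put $s[Y]:=(-1)^{\operatorname{codim}Y}s(\mathrm{Eu}_Y)$. For a Schubert cell $\Gamma$, put $s_\Gamma:=(-1)^{\operatorname{codim}\Gamma}s(1_\Gamma)$. We use the following known facts.

- **(F1)** The class $s[Y]$ is the Segre class of the conormal variety of $Y$ [17].
- **(F2)** The map $s$ preserves products and pullbacks when the Whitney stratifications involved are transverse, and then $\mathrm{Eu}_{Y\cap Y'}=\mathrm{Eu}_Y\mathrm{Eu}_{Y'}$ [18]. Generic translates are transverse [7].
- **(F3)** Let $Y$ be closed and of pure dimension in an affine space. A generic affine function $\ell$ has $(-1)^{\dim Y}\chi(\mathrm{Eu}_Y1_{\{\ell\ne0\}})$ critical points on the smooth part of $Y$ [20]. They all lie in any prescribed dense open subset.
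- **(F4)** Let $Y,Y'\subset\mathcal M$ be locally closed, smooth, affine and of pure dimension. For a generic translate $gY'$, we have $(-1)^{\dim(Y\cap gY')}\chi(Y\cap gY')\ge0$ [19]. For triples of Schubert cells in a Grassmannian, this sign was first proved in [8].
- **(F5)** The classes $s_\Gamma$ form a basis of the cohomology. The number $\mathcal I(s_\Gamma s_{\Gamma'})$ is $1$ if $\Gamma'$ is the Poincaré dual cell $\Gamma^\vee$, and $0$ otherwise. Each $s_\Gamma$ is a nonnegative combination of classes $s[Y]$; see [1].

We also use that a variety has the same Euler characteristic as the fixed set of a torus action, and the same modulo $2$ as the fixed set of a finite $2$-group.

### 3.2 Affine functions on Lagrangian Grassmannians

Let $\mathcal L_n$ be the variety of Lagrangian subspaces of $\mathbb C^{2n}$, with tautological bundle $\mathcal S$. Then $T^*\mathcal L_n=\operatorname{Sym}^2\mathcal S$. The Lagrangians transverse to a fixed one form a *chart* $\mathcal U$, whose points are the graphs of symmetric matrices. Put
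$$\Omega_j(L_0):=\{L\mid\dim(L\cap L_0)\ge j\}.$$
In a chart with origin $L_0$, this is the set of symmetric matrices of corank at least $j$.

For a vector bundle $\mathcal E$, let $q_i:=c_i(\mathcal E^*)$ and $q_{a,b}:=q_aq_b+2\sum_{i=1}^b(-1)^iq_{a+i}q_{b-i}$. For a strict partition $\lambda$, let $\sigma_\lambda(\mathcal E)$ be the Pfaffian of $(q_{\lambda_a,\lambda_b})_{a<b}$, where a zero part is appended if the length is odd. The $\sigma_\lambda(\mathcal S)$ are the Schubert classes of $\mathcal L_n$ [15]. Define integers $\psi_\lambda$ by the expansion in Schur polynomials

$$\prod_{1\le a\le b\le j}\frac1{1-y_a-y_b}=\sum_{\lambda_1>\dots>\lambda_j>0}\psi_\lambda\,\mathsf s_{\lambda-(j,\dots,1)}(y).$$

These are the coefficients that appear in [2, 12]. Finally, set

$$\tau_j(\mathcal E):=\sum_{\lambda_1>\dots>\lambda_j>0}\psi_\lambda\sigma_\lambda(\mathcal E),\qquad\tau(\mathcal E):=\sum_{j\ge0}\tau_j(\mathcal E),$$

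with $\tau_0=1$. We omit the argument when it is $\mathcal S$. The next lemma is essentially known; compare [2, 16].

**Lemma 2.** *On $\mathcal L_n$ we have $s[\Omega_j(L_0)]=\tau_j$, and $s(1_{\mathcal U})=\tau$ for any chart $\mathcal U$.*

*Proof.* Resolve $\Omega_j(L_0)$ by the pairs $(K,L)$ with $K\subset L\cap L_0$ and $\dim K=j$. The bundle $\operatorname{Sym}^2K$ maps properly and birationally onto the conormal variety. By (F1), $s[\Omega_j(L_0)]$ is the pushforward of $1/c(\operatorname{Sym}^2K)$. This class is the product displayed above, with $y$ the Chern roots of $K^*$.

The class $\mathsf s_\alpha(y)$ is represented by a Schubert condition on $K\subset L_0$. The corresponding locus of pairs maps birationally onto the Schubert variety of $\mathcal L_n$ indexed by $\alpha+(j,\dots,1)$. This proves the first claim.

At a point of corank $i$, the Euler obstruction of $\Omega_j$ is the Gaussian binomial coefficient $\binom ij_x$ at $x=-1$ [10]. Since
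$$\sum_jx^{j(j+1)/2}\binom ij_x=\prod_{l=1}^i(1+x^l),$$
the function $\sum_j(-1)^{\operatorname{codim}\Omega_j}\mathrm{Eu}_{\Omega_j}$ is the indicator of corank $0$. This proves the second claim. □

The key step is that removing a hyperplane from a chart has the same effect on $s$ as intersecting with a second chart. Let $\mathcal N\subset\mathrm{Gr}(j,n)$ be the affine open set of subspaces on which the form $x^{\mathsf T}x$ is nondegenerate. On $\mathcal L_n\times\mathcal L_m$, a chart means a product of charts, and $\mathcal S'$ is the second tautological bundle.

**Lemma 3.** **(a)** *Let $Y\subset\mathcal L_n\times\mathcal L_m$ be closed and of pure dimension, where $m=0$ is allowed. A generic affine function on a generic chart has $\mathcal I\big(\tau(\mathcal S)^2\tau(\mathcal S')^2s[Y]\big)$ critical points on the smooth part of $Y$.*

**(b)** *In the basis $(s_\Gamma)$, every coefficient of $\tau^2$ on $\mathcal L_n$, and of $s(1_{\mathcal N})$ on $\mathrm{Gr}(j,n)$, is at least $1$.*

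*Proof.* (a) Let $\mathcal O_1$ be a chart with a generic affine hyperplane removed. Let $\mathcal O_2$ be the intersection of two generic charts, so that $s(1_{\mathcal O_2})=\tau(\mathcal S)^2\tau(\mathcal S')^2$. By (F2) and (F3), it suffices to show that $s(1_{\mathcal O_1})=s(1_{\mathcal O_2})$. By (F5), it suffices in turn to show that $\chi(\Gamma\cap\mathcal O_1)=\chi(\Gamma\cap\mathcal O_2)$ for each Schubert cell $\Gamma$ in general position.

Place the origin of the chart at the Lagrangians belonging to the flags that define $\Gamma$. In the chart, $\Gamma$ consists of the pairs $(Q,Q')$ whose ranges $R,R'$ lie in given Schubert cells $\Gamma_1,\Gamma_2$ of ordinary Grassmannians. After congruences,

$$\mathcal O_1=\{\operatorname{tr}Q+\operatorname{tr}Q'\ne1\},\qquad\mathcal O_2=\{\det(I-Q)\det(I-Q')\ne0\}.$$

By Gram–Schmidt, we may also take the flags to be the coordinate flags.

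Fix $R$ and $R'$. Suppose that $x^{\mathsf T}x$ is degenerate on one of them, say $R$. Scaling its radical, while fixing a complement, acts on the fibers of both sets over $(R,R')$. It rescales the determinant of $Q\in\operatorname{Sym}^2R$, so it has no fixed point. Both fibers then have $\chi=0$.

Otherwise, let a maximal torus of $SO(R)\times SO(R')$ act by conjugation. In suitable orthonormal bases the fixed matrices have the form $\operatorname{diag}(x_1,x_1,x_2,x_2,\dots)$. The fixed pairs thus form a torus $(\mathbb C^*)^r$, where $r=\lceil\dim R/2\rceil+\lceil\dim R'/2\rceil$. The set $\mathcal O_1$ removes from it one hyperplane with all coefficients nonzero, while $\mathcal O_2$ leaves $(\mathbb C\setminus\{0,1\})^r$. Both have $\chi=(-1)^r$. Hence

$$\chi(\Gamma\cap\mathcal O_1)=\chi(\Gamma\cap\mathcal O_2)=(-1)^r\chi(\Gamma_1\cap\mathcal N)\,\chi(\Gamma_2\cap\mathcal N). \tag{8}$$

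(b) By (F5), the coefficients are signed Euler characteristics of the intersections of cells with $\mathcal O_2$ or with $\mathcal N$. They are nonnegative by (F4). The group of coordinate sign changes has exactly one fixed point in $\Gamma_1\cap\mathcal N$. So $\chi(\Gamma_1\cap\mathcal N)$ is odd, and by (8) all the coefficients are odd. □

### 3.3 The formula

**Theorem 1.** *For all $0\le k\le\min\{n,m\}$,*

$$\delta(n,m,k)=\int_{\mathcal L_n\times\mathcal L_m}c(\operatorname{Sym}^2\mathcal S)\,c(\operatorname{Sym}^2\mathcal S')\,\tau(\mathcal S)^2\,\tau(\mathcal S')^2\,\tau_{n-k}(\mathcal S)\,\tau_m(\mathcal S\oplus\mathcal S'). \tag{9}$$

*For $m\ge n$, this simplifies to*

$$\delta(n,m,k)=\int_{\mathcal L_n}c(\operatorname{Sym}^2\mathcal S)\,\tau^4\,\tau_{n-k}. \tag{10}$$

*Proof.* Choose generic $L_1\in\mathcal L_n$ and $L_2\in\mathcal L_{n+m}$, and let

$$Y:=\{(L,L')\in\mathcal L_n\times\mathcal L_m\mid L\in\Omega_{n-k}(L_1),\ L\oplus L'\in\Omega_m(L_2)\}.$$

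By (F2) and Lemma 2, $s[Y]=\tau_{n-k}(\mathcal S)\tau_m(\mathcal S\oplus\mathcal S')$. By Lemma 3(a), the right-hand side of (9) counts the critical points of a generic affine function on the open stratum of $Y$, in a generic chart.

Congruences and translations in the two factors turn this function into $\operatorname{tr}Q+\operatorname{tr}T$ plus a constant. They turn the stratum into

$$\operatorname{rank}Q=k,\qquad\operatorname{rank}G=n,\qquad G:=\begin{bmatrix}C+Q&E\\E^{\mathsf T}&T\end{bmatrix},$$

with $(C,E)$ generic. The Lagrange conditions ask for symmetric $Z$ and $\Xi$ with
$$QZ=0,\qquad G\Xi=0,\qquad Z+\Xi_{11}=I,\qquad\Xi_{22}=I.$$
Since $\operatorname{rank}\Xi\le m$ and $\Xi_{22}=I$, there is a $\Lambda$ with

$$\Xi=\begin{bmatrix}\Lambda\\-I\end{bmatrix}\begin{bmatrix}\Lambda^{\mathsf T}&-I\end{bmatrix},\qquad\text{and hence}\qquad G=\begin{bmatrix}I\\\Lambda^{\mathsf T}\end{bmatrix}(C+Q)\begin{bmatrix}I&\Lambda\end{bmatrix}.$$

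Thus $C+Q$ is invertible and (4) holds. Conversely, each solution of (4) gives exactly one such point, with $T=E^{\mathsf T}\Lambda$. This proves (9).

For (10) we may take $m=n$. Then $L_2$ is the graph of an isomorphism $g$ of $\mathbb C^{2n}$ that reverses the symplectic form, and the second condition defining $Y$ says that $L'=gL$. The integral (9) equals $(-1)^{\dim Y}\chi(\mathrm{Eu}_Y1_{\mathcal O_2})$. Projecting to the first factor identifies $Y$ with $\Omega_{n-k}(L_1)$, and $Y\cap\mathcal O_2$ with its intersection with four generic charts. Now (F2) and Lemma 2 give (10). □

The same proof applies with $\Omega_a(L_1)\cap\Omega_b(L_1')$ in place of $\Omega_{n-k}(L_1)$. For $m=n$ and generic $(C,E,C')$, it shows that $h$ has $\mathcal I(\tau^4\tau_a\tau_b)$ critical points on

$$\{Q\mid\operatorname{corank}Q=a,\ \operatorname{corank}(Q-C')=b\}. \tag{11}$$

As an example, $\mathcal L_2$ is a quadric threefold whose hyperplane class $\eta$ has $\int\eta^3=2$. Here $\tau_1=\eta+\eta^2$, $\tau_2=\eta^3/2$, and $c(\operatorname{Sym}^2\mathcal S)\tau^4=1+\eta+2\eta^2+2\eta^3$. So $\delta(2,2,k)=1,6,4$ for $k=0,1,2$.

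## 4 Rank deficiency one

The first case beyond the closed form of [14] has a simple answer. It also starts an induction in Section 5.

**Proposition 2.** $\delta(n,n,n-1)=2^{n-1}(2^n-1)$.

*Proof.* After an orthogonal change of basis, $S:=EE^{\mathsf T}=\operatorname{diag}(\zeta_i^2)$ with $\zeta$ generic, and $M:=C^{-1}$ is generic. Write $Z=zz^{\mathsf T}$, $X=C+Q$ and $y=Xz$. Then (4) becomes

$$X^2=S+yy^{\mathsf T},\qquad X^{-1}y=My,\qquad y\ne0. \tag{12}$$

By dimension counts as in Lemma 1, every solution has $\operatorname{rank}(X-C)=n-1$, and $X$ and $-X$ have no common eigenvalue. Thus (12) has $2\delta$ solutions, where $\delta:=\delta(n,n,n-1)$.

Let $f(t):=\det(tI+X)$. Then $f(t)f(-t)=\det(S+yy^{\mathsf T}-t^2I)$. For monic $f$ of degree $n$, this identity is equivalent to
$$y_i^2=\beta_i^2f(\zeta_i)f(-\zeta_i)\quad\forall i,\qquad\text{where }\beta_i^{-2}:=\prod_{l\ne i}(\zeta_l^2-\zeta_i^2).$$
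When $f(t)$ and $f(-t)$ are coprime, $(f,y)$ determines $X$, and $y$ is a system of local coordinates. In these coordinates $\operatorname{tr}X$ has gradient $X^{-1}y$. So we must count critical points of
$$g:=2f_{n-1}-y^{\mathsf T}My,$$
where $f_{n-1}=\operatorname{tr}X$ is the coefficient of $t^{n-1}$.

We do this on the cover

$$\mathcal X:=\{(a,b)\in\mathbb C^{2n}\mid a_i^2=f(\zeta_i),\ b_i^2=f(-\zeta_i)\ \forall i,\text{ for some monic }f\text{ of degree }n\},$$

with $y_i=\beta_ia_ib_i$. For $J\subset\{1,\dots,n\}$ of size $j$, let $\mathcal X_J\subset\mathcal X$ be given by $a_i=b_i=0$ for $i\in J$. Homogenize by letting $a_0^2$ be the leading coefficient of $f$. Any $n+1$ of the $2n+1$ linear functionals of $f$ that occur are independent. Hence the closure of $\mathcal X_J$ is a smooth intersection of $n$ quadrics in $\mathbb P^{2n-2j}$, transverse to $\{a_0=0\}$. It is empty if $2j>n$.

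On $\{a_0=0\}$ we have $y\neq0$, since $f$ has fewer than $n$ roots there. By Bertini's theorem, $y^{\mathsf T}My=0$ cuts out a smooth divisor at infinity. So the section $a_0^4\,dg$ of $\Omega^1(\log\{a_0=0\})\otimes\mathcal O(4)$ has no zero at infinity. It follows that $g$ has finitely many critical points on $\mathcal X_J$. Their total multiplicity is the top Chern number of this bundle, which is the coefficient of $\eta^n$ in

$$\frac{2^n\,\eta^{2j}(1-\eta)^{2n-2j}}{(1-2\eta)^n(1-4\eta)}.$$

The function $g$ is invariant under each sign change $(a_i,b_i)\mapsto(-a_i,-b_i)$. Consider a critical point on $\mathcal X_J$, where $J\ne\emptyset$ is the set of all $i$ with $a_i=b_i=0$. By symmetry it is critical on $\mathcal X$, and its Hessian normal to $\mathcal X_J$ splits into $2\times2$ blocks indexed by $i\in J$. The off-diagonal entry of block $i$ is $-2\beta_i(My)_i$.

Neither the point nor the diagonal entries depend on the $M_{il}$ with $i\in J$ and $l\notin J$. Also $y\ne0$, since $f$ cannot have $n+j$ roots. So the blocks are nonsingular for generic $M$, and the point has the same multiplicity on every $\mathcal X_{J'}$ with $J'\subset J$. By inclusion and exclusion, the critical points at which no pair $(a_i,b_i)$ vanishes have total multiplicity

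$$[\eta^n]\ \frac{2^n\big((1-\eta)^2-\eta^2\big)^n}{(1-2\eta)^n(1-4\eta)}=8^n.$$

At these points $f(t)$ and $f(-t)$ are coprime. Indeed, if $\alpha$ were a common root, put $\rho(t):=t/(t^2-\alpha^2)$. The tangent vector
$$\dot f=\rho f,\qquad\dot a_i=\rho(\zeta_i)a_i/2,\qquad\dot b_i=-\rho(\zeta_i)b_i/2$$
would have $\dot y=0$ and $\dot g=2$, a contradiction.

Near these points, $\mathcal X$ is an unramified cover of degree $2^n$ of the variety of pairs $(f,y)$. There are $2^n$ pairs with $y=0$. They are all critical, with nonsingular Hessian $2(X^{-1}-M)$. The critical points with $y\ne0$ are nondegenerate by Sard's theorem, since $M\mapsto My$ is onto. Therefore $8^n=2^n(2^n+2\delta)$. □

## 5 Growth of the degree

The terms in the expansion of (9) have both signs, so the formula does not directly show how large $\delta$ is. We estimate it by comparing problems of different sizes and by extracting nonnegative terms.

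### 5.1 Comparing problems of different sizes

We use two standard perturbation principles for holomorphic functions.

- **(P1)** Near an isolated critical point, every sufficiently small perturbation has an isolated critical point.
- **(P2)** Let $f_\epsilon=f_0+\epsilon f_1+O(\epsilon^2)$. Suppose $f_0$ has a critical manifold with nondegenerate normal Hessian, on which $f_1$ has a nondegenerate critical point. Then $f_\epsilon$ has an isolated critical point nearby for small $\epsilon\ne0$.

The second follows from the first by eliminating the normal variables, subtracting a constant, and dividing by $\epsilon$. By (P1), the number of isolated critical points for special data is a lower bound for the generic number.

**Lemma 4.** **(a)** *$\delta(n,m,k)$ is nondecreasing in $n$ and in $m$. In particular, $\delta(n,m,k)\ge2^k$.*

**(b)** *$\delta(rn,m,k)\ge r^k\delta(n,m,k)$ for every integer $r\ge1$.*

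**(c)** *$\delta(k+b,k,k)\ge\delta(k,k,k-b)$ for $1\le b\le k$.*

*Proof.* (a) Appending a zero column to $E$ does not change $h$. Appending a zero row to $E$, and a generic diagonal entry to $C$, does not change $\Psi$. Apply Lemma 1 and (P1).

(b) Start from generic $(C,E)$. Stack $r$ copies of $E$, and replace $C$ by the direct sum of the matrices $C+i\theta I$ for $0\le i<r$. This replaces $F(t)$ by $\sum_iF(t+i\theta)$.

Fix indices $i_1,\dots,i_k\in\{0,\dots,r-1\}$ and substitute $w_j-i_j\theta$ for $w_j$. As $\theta\to\infty$, the new function $\Psi$, up to an additive constant, converges locally uniformly to the old one. So each old critical point with $w$ regular gives $r^k$ isolated critical points with $w$ regular, and all of these are distinct. Lemma 1 and (P1) finish the proof.

(c) Let $C$ and $E$ be generic of order $k$. Consider (7) on $\mathrm{St}(k+b,k)$, with variable $\begin{bmatrix}\Lambda\\\Lambda'\end{bmatrix}$ and data $C\oplus0$ and $\begin{bmatrix}E\\\epsilon E'\end{bmatrix}$. The objective is $d(\Lambda)-\epsilon\langle E',\Lambda'\rangle$.

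The open set where $\operatorname{rank}\Lambda'=b$ is a principal $O(b)$-bundle over the smooth variety
$$\mathcal V:=\{\Lambda\mid\operatorname{rank}(I-\Lambda^{\mathsf T}\Lambda)=b\}.$$
By Lemma 1, each critical point $Q$ of rank $k-b$ gives a point $\Lambda\in\mathcal V$. It determines $Q=(E-C\Lambda)\Lambda^{\mathsf T}$. Its fiber is critical at $\epsilon=0$, with multiplier $VPV^{\mathsf T}$, by (5) and $\Lambda'V=0$.

Since $E$ is generic, all critical points of $d$ on $\mathcal V$ are nondegenerate. On each fiber, a generic $E'$ gives a generic linear function on $O(b)$, which has nondegenerate critical points. Apply (P2). □

The next inequality will give both an upper and a lower bound at high rank.

**Proposition 3.** *Fix $n$ and put $\delta_a:=\delta(n,n,n-a)$. Then $\delta_{a+b}\le\delta_a\delta_b$ for $a,b\ge1$ with $a+b\le n$.*

*Proof.* We show that $\delta_{a+b}\le\mathcal I(\tau^4\tau_a\tau_b)\le\delta_a\delta_b$.

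For the first inequality, take generic data and a critical point $Q_0$ of corank $a+b$. Choose a basis in which its leading block of order $n-a-b$ is invertible. Use as local coordinates $x=(Q_{11},Q_{12})$ and the Schur complement $\Sigma$ of $Q_{11}$.

Let $C'=\epsilon C_1$ with $C_1$ generic. The Schur complement for $Q-C'$ is $\Sigma-\epsilon\Phi(x,\epsilon)$, where $\Phi(x_0,0)$ is the restriction of the form $C_1$ to $\ker Q_0$. Hence (11) is given locally by $\Sigma=\epsilon\Phi^{1/2}\Pi\Phi^{1/2}$, where $\Pi$ is a symmetric idempotent of rank $b$. The two conditions in (11) are transverse there, because the two kernels are independent.

On this set,
$$h=h(x,0)+\epsilon\big\langle\Phi^{1/2}\,\nabla_\Sigma h(x,0)\,\Phi^{1/2},\,\Pi\big\rangle+O(\epsilon^2).$$
By Lemma 1, $x_0$ is a nondegenerate critical point of $h(x,0)$, and $\nabla_\Sigma h(x_0,0)$ is invertible. For generic $C_1$, the matrix paired with $\Pi$ therefore has distinct eigenvalues. Its spectral projectors of rank $b$ are nondegenerate critical points of the second term. So by (P2), each $Q_0$ produces an isolated critical point on (11), and these persist for generic $C'$. This proves the first inequality.

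For the second, put $u_a(\Gamma):=\mathcal I(\tau^2\tau_as_\Gamma)$. By (F5) and (F2), $\tau_as_\Gamma$ is a nonnegative combination of classes $s[Y]$. Hence $u_a(\Gamma)\ge0$ by Lemma 3(a). By (10) and Lemma 3(b), $\sum_\Gamma u_a(\Gamma)\le\delta_a$. The duality in (F5) now gives

$$\mathcal I(\tau^4\tau_a\tau_b)=\sum_\Gamma u_a(\Gamma)\,u_b(\Gamma^\vee)\le\delta_a\delta_b.\qquad\square$$

### 5.2 Bounds at low rank

**Proposition 4.** **(a)** *For $1\le k\le\min\{n,m\}$,*
$$\delta(n,m,k)\le2^\kappa\,\frac{n^k}{k!}\binom{mk}{\kappa}.$$

**(b)** *If $j$ and $t$ are positive integers with $j\le k$ and $4jt\le n-k$, then*
$$\delta(n,n,k)\ge t^{2j}\,(t/28)^{j(j-1)/2}.$$

*Proof.* (a) The system (6) is square in the unknowns $(U,V,w,N)$. By Lemma 1, it has at least $2^kk!\,\delta(n,m,k)$ isolated solutions. Group the unknowns as $(U,V),w_1,\dots,w_k,N$. For each $j$ there are $n$ equations of degree one in each of $(U,V)$ and $w_j$. There are $mk$ equations of degree one in each of $(U,V)$ and $N$, and $k+\kappa$ quadrics in $(U,V)$. The multihomogeneous Bézout number is $2^{k+\kappa}n^k\binom{mk}{\kappa}$.

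(b) By (10), $\delta(n,n,k)$ is the sum over $a$ and $b$ of $\mathcal I(\tau^2\tau_a\tau_b\tau_{n-k})$. Every term is nonnegative by (F2) and Lemma 3(a). Keeping those with $a=k$ gives
$$\delta(n,n,k)\ge\mathcal I(\tau^3\tau_k\tau_{n-k}).$$

For $L_0=\mathbb C^n\oplus0$ and $L_0'=0\oplus\mathbb C^n$, the intersection $\Omega_k(L_0)\cap\Omega_{n-k}(L_0')$ consists of the Lagrangians $R\oplus R^\perp$ with $R\in\mathrm{Gr}(k,n)$. It lies in the smooth part of both varieties. Moreover, $R\oplus R^\perp$ is transverse to the graph of a symmetric matrix exactly when that matrix defines a nondegenerate form on $R$. Thus generic charts cut out generic translates of $\mathcal N$. The lower bound therefore equals $\mathcal I(s(1_{\mathcal N})^3)$, computed on $\mathrm{Gr}(k,n)$.

Expand this in the basis $(s_\Gamma)$. The coefficients are at least $1$ by Lemma 3(b), and each $\mathcal I(s_\Gamma s_{\Gamma'}s_{\Gamma''})$ is nonnegative by (F4). When the three codimensions add up to $k(n-k)$, this number is a Littlewood–Richardson coefficient. Hence

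$$\delta(n,n,k)\ge\sum_{\alpha,\beta,\gamma}c_{\alpha\beta}^\gamma, \tag{13}$$

where the partitions range over the $k\times(n-k)$ rectangle.

Keep only those $\alpha$ with $j$ parts whose successive differences, including the last part, lie in $[t,2t)$, and likewise for $\beta$. This leaves $t^{2j}$ pairs. Let $V_\alpha$ denote the irreducible representation of $GL_j$, and put $\nu:=j(j-1)/2$. Weyl's formula gives $\dim V_\alpha\ge t^\nu$.

Every constituent $V_\gamma$ of $V_\alpha\otimes V_\beta$ has $\gamma_1\le4jt$, so $\gamma$ occurs in (13). For each $i$,
$$\prod_{l\ne i}|l-i|=(i-1)!\,(j-i)!\ge\frac{(j-1)!}{2^{j-1}}\ge\Big(\frac j{2e}\Big)^{j-1}.$$
Therefore
$$\dim V_\gamma=\prod_{i<l}\frac{\gamma_i-\gamma_l+l-i}{l-i}\le\Big(\frac{5jt}{j/(2e)}\Big)^\nu\le(28t)^\nu.$$
Comparing dimensions gives $\sum_\gamma c^\gamma_{\alpha\beta}\ge(t/28)^\nu$ for each of the $t^{2j}$ pairs. □

### 5.3 The order of growth

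**Theorem 2.** *There is an absolute constant $K$ with the following property. For $1\le k\le m\le n$, put*
$$\omega:=k\min\{k,n-k+1\},\qquad\Delta:=\Big(\frac nk\Big)^k\Big(\frac mk\Big)^{k(k+1)/2}.$$
*Then*
$$2^{-K\omega}\Delta\le\delta(n,m,k)\le2^{K\omega}\Delta\qquad\text{and}\qquad\delta(n,m,k)\ge2^{\omega/K}.$$
*Consequently, $\log\delta(n,m,k)=\Theta(\omega+\log\Delta)$, uniformly in $n$, $m$ and $k$.*

*Proof.* Write $\delta=\delta(n,m,k)$ and $a=n-k$. We first compare $\delta$ with $\Delta$.

Suppose $n\le2k$. Then $\omega\ge\max\{k,ka\}$ and $0\le\log\Delta\le2ka$. If $a=0$, then $\delta=2^k$. Otherwise, Lemma 4(a) and Propositions 2 and 3 give
$$1\le\delta\le\delta(n,n,n-1)^a\le4^{na}\le16^{ka}.$$
In both cases $|\log\delta-\log\Delta|=O(\omega)$.

Suppose $n>2k$, so that $\omega=k^2$. Proposition 4(a) gives $\delta\le e^k(4e)^\kappa\Delta$. In the other direction, Lemma 4(a) and (b) give
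$$\delta\ge\lfloor n/m\rfloor^k\,\delta(m,m,k)\ge\Big(\frac n{2m}\Big)^k\delta(m,m,k).$$
It remains to see that $\delta(m,m,k)\ge2^{-O(k^2)}(m/k)^{k+\kappa}$. This is trivial if $m<5k$. Otherwise, apply Proposition 4(b) with $j=k$ and $t=\lfloor(m-k)/(4k)\rfloor\ge m/(9k)$, and note that $2k+k(k-1)/2=k+\kappa$.

We now prove that $\log\delta=\Omega(\omega)$. If $a=0$ or $k<1792$, this follows from $\delta\ge2^k$. Otherwise, put $b:=\min\{a,\lfloor k/4\rfloor\}$ and $r:=\lfloor k/(2b)\rfloor$. Then $kb\ge\omega/8$ and $k/4\le rb\le k/2$. By Lemma 4(a), Lemma 4(c) and Proposition 3,

$$\delta\ \ge\ \delta(k+b,k,k)\ \ge\ \delta(k,k,k-b)\ \ge\ \delta(k,k,k-rb)^{1/r}.$$

Proposition 4(b) applies to the last degree with $t=56$ and $j=\lfloor k/896\rfloor\ge2$. It shows that this degree is at least $2^{j(j-1)/2}$. Hence $\log\delta=\Omega(k^2/r)=\Omega(kb)=\Omega(\omega)$.

The last assertion follows by combining the three bounds. □

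For fixed $k$, $\omega$ is bounded, so $\delta(n,m,k)=\Theta(n^km^{k(k+1)/2})$ on the range $k\le m\le n$. For $k\ge n/2$ and any $m\ge k$, the theorem gives $\delta(n,m,k)=2^{\Theta(n(n-k+1))}$. By Proposition 1, there are thus rational instances with $m=n\ge2$ and solution rank $\lceil n/2\rceil$ whose optimal value has degree $2^{\Theta(n^2)}$.

## 6 Conclusions

We obtained the algebraic degree of trace norm regularized least squares for generic data of every shape and solution rank, and found the order of its logarithm. The closed form of [14] is the simplest case among the high ranks: as long as $k\ge n/2$, the logarithm of the degree is of order $n(n-k+1)$. At fixed rank the degree has polynomial growth, with different exponents for features and for tasks.

These bounds concern exact descriptions of the solution and do not limit approximate methods such as those of [14]. We have not determined the constant in the exponent when $k$, $m$ and $n$ grow proportionally.
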